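\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\hg}{\widehat{g}}
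\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cH}{\mathcal{H}_n^k}
\newcommand{\cV}{\mathcal{V}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{An elementary proof of the convergence rates of\\
high-dimensional partial linear trend filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression problems with many linear predictors often contain one further
covariate whose effect is nonlinear and unevenly smooth. Partial linear trend
filtering fits such data with a LASSO penalty and a total variation penalty.
Using empirical process theory, Lee, Loftfield, Hong and Weng showed that it
estimates the linear part at the rate $(s\log p)/n$ and the nonlinear part at the
rate $(s\log p)/n+n^{-(2k+2)/(2k+3)}$. We give a short, self-contained proof of
both results. A deterministic interpolation inequality reduces every degree $k$
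to ordinary bounded variation, where it suffices to control sums over intervals.
The only tail bounds needed are those of Chebyshev, Chernoff and Bernstein and the
martingale maximal inequality. There is no metric entropy, chaining,
symmetrization or localization, and no logarithmic factor is lost. The proof also
removes the original assumption $s\log^2p=o(n)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A nutritional study may relate dietary intake to a thousand metabolites, measured
on a few hundred people, while adjusting for age or body mass index. A sparse
linear form is reasonable for the metabolites. The effect of the adjustment
variable, however, may be flat over one range and change quickly over another.

With this application in mind, \citet{lee} studied the model
\[
y=\bx'\bbeta^0+g_0(z)+\varepsilon,
\]
in which $\bbeta^0\in\RR^p$ has $s$ nonzero entries and $g_0$ lies in a class
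\[
\cV(L)=\big\{g:[0,1]\to\RR:\ \TV(g^{(k)})\le L\big\}.
\]
Here $k\ge0$ is a fixed integer and $g^{(k)}$ is a weak derivative. Their estimator
joins the LASSO to trend filtering \citep{steidl,kim,tib14}. Their main result is
that its squared error is of order $(s\log p)/n$ for $\bbeta^0$, and of order
$(s\log p)/n+n^{-(2k+2)/(2k+3)}$ for $g_0$.

The proof in \citet{lee}, which is the only one we know of, follows the scheme of
\citet{muller} and \citet{yu}. The estimator is localized by convexity, and
several empirical processes are bounded over the localized set. This requires an
entropy bound for total variation classes \citep{sadhanala}, Dudley's integral,
symmetrization, concentration for Rademacher processes, a uniform convergence
theorem for empirical norms \citep{vdg14}, and an approximation theorem for
discrete splines \citep{tib22}. Entropy is also the basis of the related analyses
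of \citet{mammenA} and \citet{tan}. In univariate regression, the projection
arguments of \citet{ortelli} avoid it at the price of a logarithmic factor.

In this paper, we prove the result without these tools. The argument rests on
three observations, in which $f$ is the error in estimating $g_0$ and $J(\hg)$ is
the value of the trend filtering penalty.

First, the noise needs to be controlled only against the \emph{ordinary} total
variation:
\begin{equation}\label{eq:idea1}
|\ip{\beps}{f}|\lesssim\sqrt{m/n}\,\big(\|f\|_n+\TV(f)/m\big),
\end{equation}
where $m$ is a resolution parameter. Summation by parts reduces this to the
probability that a random walk crosses a straight line. Similar bounds of order
zero handle the random design.

Second, smoothness of degree $k$ is exploited through one deterministic inequality,
\begin{equation}\label{eq:idea2}
\TV(f)/m\lesssim\|f\|+m^{-(k+1)}\big(1+J(\hg)\big).
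\end{equation}
Balancing $\sqrt{m/n}$ against $m^{-(k+1)}$ gives exactly the nonparametric rate.

Third, these bounds hold for functions of any size. The usual cone argument for
the LASSO therefore applies to the estimator itself, and localization is unnecessary.

Several ingredients are borrowed. From \citet{muller} and \citet{lee} we keep the
decomposition of $\bx$ around $\E(\bx|z)$ and the plan of proving a joint rate
before refining it for $\bbeta^0$. Perturbing the fit in the direction $\E(\bx|z)$
is a standard semiparametric device; see \citet{mammenB}. The cone argument is that
of \citet{bickel}, and \citet{tan} use it with two penalties. Sums over intervals
are central to taut string methods \citep{davies}. The penalized local averages in
our proof of \eqref{eq:idea1} are close to those with which \citet{zhang} and
\citet{chatterjee} bound the pointwise error of total variation denoising; the
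higher order estimators in the latter paper differ from trend filtering.
Inequality \eqref{eq:idea2} is of Gagliardo--Nirenberg type \citep{nirenberg}, and
other such inequalities are used in regression by \citet{grasmair} and \citet{tan}.
Our approximation step is a crude form of the comparison between truncated powers
and falling factorials in \citet{wang}, \citet{sadhanala} and \citet{tib22}. Our
contribution is the direct proof of \eqref{eq:idea1} and the reduction of the whole
problem to order zero.

Section \ref{sec:main} states the model, the conditions and the two theorems, and
Section \ref{sec:disc} comments on the argument. The proofs are in Appendices
\ref{app:g} and \ref{app:beta}. Appendix \ref{app:ref} lists the textbook
inequalities that they use.

\subsection{Notations}

For $\mathbf a,\mathbf b\in\RR^n$, put
$\ip{\mathbf a}{\mathbf b}=\mathbf a'\mathbf b/n$ and
$\|\mathbf a\|_n^2=\ip{\mathbf a}{\mathbf a}$. Inside these symbols, a function $f$
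on $[0,1]$ stands for the vector $(f(z_1),\dots,f(z_n))'$. The $\ell_q$ norm is
$\|\cdot\|_q$, and $a_+=\max(a,0)$. For a random variable $w$, let
$\|w\|^2=\E w^2$ and $\|w\|_{\psi_2}=\inf\{t>0:\E e^{w^2/t^2}\le2\}$. We abbreviate
$\|f(z)\|$ to $\|f\|$; estimates appearing in such a norm are held fixed. The
pointwise total variation of $f$ on an interval $B$ is $\TV_B(f)$, and
$\TV=\TV_{[0,1]}$. An \emph{index interval} $I$ is a set of consecutive integers,
and $|I|$ is its size. The ordered inputs are $z_{(1)}<\dots<z_{(n)}$.

\section{Partial linear trend filtering in high dimensions}\label{sec:main}

\subsection{Problem setting and the estimator}

The data $(y_i,\bx_i,z_i)$, $1\le i\le n$, are independent copies of $(y,\bx,z)$
from the model above. The error $\varepsilon$ is independent of $(\bx,z)$, the
support $S$ of $\bbeta^0$ has size $s$, and $g_0\in\cV(L_g)$. We collect the
responses, inputs and errors in $\by,\bz,\beps$, and the rows $\bx_i'$ in $\bX$.

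The falling factorial space $\cH$ consists of the functions
\begin{equation}\label{eq:basis}
g=P+\sum_{j=k+1}^{n-1}\alpha_jq_j,\qquad
q_j(t)=\ind\{t>z_{(j)}\}\prod_{l=0}^{k-1}(t-z_{(j-l)}),
\end{equation}
where $P$ is a polynomial of degree at most $k$ and an empty product equals one.
The penalty is the seminorm $J(g)=k!\sum_j|\alpha_j|$. It is the total variation of
the piecewise $k$th derivative of $g$, and is written $\TV(g^{(k)})$ in
\citet[Section 2.1]{lee}. The estimator is any
\begin{equation}\label{eq:est}
(\hb,\hg)\in\operatorname*{arg\,min}_{\bbeta\in\RR^p,\ g\in\cH}\
\frac12\|\by-\bX\bbeta-g\|_n^2+\lambda\|\bbeta\|_1+\gamma J(g).
\end{equation}

\subsection{Theoretical properties}

Write $\bh(z)=(h_1(z),\dots,h_p(z))'=\E(\bx|z)$ and $\tx=\bx-\bh(z)$. The constants
in the following conditions do not change with $n$.

\begin{condition}\label{c1}
$\|x_j\|_{\psi_2}\le K_x$ for every $j$.
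\end{condition}

\begin{condition}\label{c2}
$\E\varepsilon=0$, $\E\varepsilon^2=\sigma^2$ and
$\|\varepsilon\|_{\psi_2}\le K_\varepsilon\sigma$.
\end{condition}

\begin{condition}\label{c3}
The input $z$ takes values in $[0,1]$ and has a density that is at least
$\ell_z>0$ there.
\end{condition}

\begin{condition}\label{c4}
The eigenvalues of $\E\tx\tx'$ are at least $\Lambda_{\min}>0$, and those of
$\E\bh(z)\bh(z)'$ are at most $\Lambda_{\max}$.
\end{condition}

\begin{condition}\label{c5}
$h_j\in\cV(L_h)$ for every $j$.
\end{condition}

\begin{condition}\label{c6}
As $n\to\infty$, we have $p\to\infty$ and $s^2\log p=o(n)$.
\end{condition}

Conditions \ref{c1}--\ref{c5} are those of \citet{lee}. In particular, the density
of $z$ may be unbounded, and $\bx$ need not be sub-Gaussian jointly, or uniformly
so given $z$. Condition \ref{c6} is weaker than theirs, which also requires
$s\log^2p=o(n)$. We call
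$k,L_g,K_x,K_\varepsilon,\sigma,\ell_z,\Lambda_{\min},\Lambda_{\max}$ the
\emph{model constants}, and include $L_h$ when Condition \ref{c5} is assumed. The
first theorem concerns the nonparametric part.

\begin{theorem}\label{thm:g}
Suppose that Conditions \ref{c1}--\ref{c4} and \ref{c6} hold. There is a number
$c_0$, depending only on the model constants, with the following property. Fix any
$c_1,c_2\ge c_0$ and set
\[
\lambda=c_1\sqrt{\frac{\log p}{n}},\qquad
\gamma=c_2\Big(\frac{s\log p}{n}+n^{-\frac{2k+2}{2k+3}}\Big).
\]
Then for $n\ge n_0$, with probability at least $1-p^{-1}-n^{-1/(2k+3)}$, every
solution of \eqref{eq:est} obeys
\[
\max\big\{\|\hg-g_0\|^2,\ \|\hg-g_0\|_n^2\big\}
\le c_3\Big(\frac{s\log p}{n}+n^{-\frac{2k+2}{2k+3}}\Big).
\]
The number $c_3$ depends only on $c_1,c_2$ and the model constants. The threshold
$n_0$ depends on these and on the speed of convergence in Condition \ref{c6}.
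\end{theorem}

Smoothness of $\bh$ removes the nonparametric term from the error of the linear part.

\begin{theorem}\label{thm:beta}
Suppose that Conditions \ref{c1}--\ref{c6} hold. Then $c_0,c_3,n_0$ in Theorem
\ref{thm:g} can be chosen so that, on the same event, every solution also obeys
\[
\max\big\{\|\hb-\bbeta^0\|_2^2,\ \|\bx'(\hb-\bbeta^0)\|^2,\
\|\bX(\hb-\bbeta^0)\|_n^2\big\}\le c_3\frac{s\log p}{n}.
\]
\end{theorem}

These statements contain Theorems 2.1 and 2.2 of \citet{lee}, whose probability
bound $1-p^{-c_4}-n^{-c_4}$ follows with $c_4=1/(2k+3)$. (The minus signs in the
exponents are missing from their statements but appear in their Section B.3.)

\section{Discussion}\label{sec:disc}

Each assumption has a visible role in the proof. The lower bound on the density
limits the gaps between inputs and lets $\|f\|$ dominate $\int_0^1|f|$. Condition
\ref{c5} is used once, to show that the residual is almost orthogonal to every
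$h_j$. The requirement $s^2\log p=o(n)$ makes the squared joint rate small compared
with $\lambda$.

The additional requirement $s\log^2p=o(n)$ disappears because of how we treat the
interaction between $\tx$ and the nonparametric error. We apply Doob's inequality
given $\bz$, but evaluate the resulting moment generating function unconditionally.
The largest entry of the design matrix thus never enters. For bounded $s\ge1$, the
admissible dimension grows from $\log p=o(\sqrt n)$ to $\log p=o(n)$.

The argument relies on the ordering of a scalar input, so it does not replace
entropy methods for general function classes. We also do not address the question,
raised by \citet{lee}, of whether $s\log p=o(n)$ suffices for jointly sub-Gaussian
covariates.

\appendix

\section{Proof of Theorem \ref{thm:g}}\label{app:g}

The letter $C$ denotes a constant that depends only on the model constants and may
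change at each appearance. The constant implied by $\lesssim$ may also depend on
$c_1,c_2$. The symbol $o(a)$ denotes a quantity bounded in absolute value by
$\eta_na$, where $\eta_n\to0$ is deterministic and does not depend on the function
or solution considered. We take $n$ large throughout.

\subsection{Roadmap of the proof}

Put
\[
\lambda_0=\sqrt{\frac{\log p}{n}},\qquad m=n^{\frac1{2k+3}},\qquad
r=m^{-(k+1)}=\sqrt{\frac mn},\qquad R^2=s\lambda_0^2+r^2,
\]
so that $\lambda=c_1\lambda_0$ and $\gamma=c_2R^2$. Condition \ref{c6} gives
$s\lambda_0\to0$. We assume $\lambda_0\to0$, which is automatic when $s\ge1$; the
degenerate case $s=0$ is completed in Section \ref{sec:zero}. Since
$r^2\le n^{-2/3}$ and $\lambda_0\ge n^{-1/2}$,
\begin{equation}\label{eq:scale}
R^2=o(\lambda_0),\qquad R\to0 .
\end{equation}
Let $\bH$ have rows $\bh(z_i)'$ and let $\tX=\bX-\bH$. A subscript $j$ selects a
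column. Let $\Delta$ be the largest gap in the sequence $0,z_{(1)},\dots,z_{(n)},1$.

Lemma \ref{lem:parts} passes from sums over intervals to functions of bounded
variation. Lemmas \ref{lem:noise} and \ref{lem:design} give the probability bounds
for the noise and the design. Lemma \ref{lem:ff} gives the deterministic facts about
$\cH$. Section \ref{sec:complete} inserts these into the optimality condition of
\eqref{eq:est}.

\subsection{Important lemmas}

\begin{lemma}\label{lem:parts}
Let $t_1<\dots<t_l$ lie in an interval $B$. Suppose that $\xi_i\in\RR$ and
$a,v_i\ge0$ satisfy $|\sum_{i\in I}\xi_i|\le a+\sum_{i\in I}v_i$ for every index
interval $I\subseteq\{1,\dots,l\}$. Then every $f$ of bounded variation on $B$ satisfies
\[
\Big|\sum_i\xi_if(t_i)\Big|\le\sum_iv_i|f(t_i)|+a\Big(\inf_B|f|+2\TV_B(f)\Big).
\]
\end{lemma}

\begin{proof}
We use the recursion of \citet{lindley}: $U_0=0$ and $U_i=(U_{i-1}+\xi_i-v_i)_+$.
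Each $U_i$ is the sum of $\xi_j-v_j$ over a possibly empty index interval, so
$0\le U_i\le a$. Also $\xi_i-v_i\le U_i-U_{i-1}$. For $\theta_i\ge0$, summation by
parts therefore gives
\[
\sum_i(\xi_i-v_i)\theta_i\le U_l\theta_l+\sum_{i<l}U_i(\theta_i-\theta_{i+1})
\le a\Big(\theta_l+\sum_{i<l}|\theta_i-\theta_{i+1}|\Big).
\]
The outer inequality also holds for $-\xi$. Apply it to the positive and negative
parts of $(f(t_i))_i$, whose variations add up to that of $(f(t_i))_i$, and use
$|f(t_l)|\le\inf_B|f|+\TV_B(f)$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-1/(2m)$, every $f$ of bounded variation satisfies
\[
|\ip{\beps}{f}|\le Cr\big(\|f\|_n+\TV(f)/m\big).
\]
\end{lemma}

\begin{proof}
Relabel the sample so that $z_1<\dots<z_n$. The errors remain i.i.d., and
$\E e^{t\varepsilon}\le e^{\kappa t^2}$ for all $t$ and a constant $\kappa>0$. Write
$\varepsilon(I)=\sum_{i\in I}\varepsilon_i$ and $b=\lceil r^{-2}\rceil$, and define
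\[
v_i=\max_{I\ni i,\ |I|\le b}\frac{(|\varepsilon(I)|-2/r)_+}{|I|},
\]
where $I$ ranges over index intervals. By construction,
$|\varepsilon(I)|\le2/r+\sum_{i\in I}v_i$ when $|I|\le b$. An arbitrary $I$ splits
into at most $1+r^2|I|$ such intervals, so
$|\varepsilon(I)|\le2/r+\sum_{i\in I}(v_i+2r)$. As $1/(nr)=r/m$ and
$\inf|f|\le\|f\|_n$, Lemma \ref{lem:parts} yields
\[
|\ip{\beps}{f}|\le(\|\bv\|_n+2r)\|f\|_n+\frac{2r}{m}\big(\|f\|_n+2\TV(f)\big).
\]

It remains to show that $\|\bv\|_n\le Cr$. Let $T_l$ be a random walk with steps
distributed as $\varepsilon$, and let $u>0$. Then $\exp\{(u/\kappa)(\pm T_l-ul)\}$
is a supermartingale starting at one. By the maximal inequality,
\[
\PP\big(|T_l|>1/r+ul\text{ for some }l\big)\le2e^{-u/(\kappa r)}.
\]
If $v_i>u$, cut the maximizing interval between $i$ and $i+1$. Either the walk with
steps $\varepsilon_i,\varepsilon_{i-1},\dots$ or the walk with steps
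$\varepsilon_{i+1},\varepsilon_{i+2},\dots$ must cross this boundary. Hence
$\PP(v_i>u)\le4e^{-u/(\kappa r)}$, which gives $\E v_i^2\le Cr^2$ and
$\E v_i^4\le Cr^4$. Since $v_i$ and $v_j$ are independent when $|i-j|\ge2b$,
\[
\E\|\bv\|_n^2\le Cr^2,\qquad
\operatorname{Var}\big(\|\bv\|_n^2\big)\le\frac{4b}{n}\max_i\E v_i^4\le\frac{Cr^4}{m}.
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:design}
With probability at least $1-p^{-1}-n^{-1}$, the following hold for all $f$ of
bounded variation.
\begin{itemize}
\item[(i)] $|n^{-1}\sum_iu_iw_i-\E uw|\le C\lambda_0$ whenever $u$ and $w$ are among
the variables $\varepsilon$, $x_j$, $\widetilde x_j$, $h_j(z)$, $1\le j\le p$.
\item[(ii)] $\Delta\le r^2$ and $\|f\|\le2\|f\|_n+o(1)\TV(f)/m$.
\item[(iii)] $\max_j|\ip{\tX_j}{f}|\le o(\lambda_0)\big(\|f\|/R+\TV(f)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Jensen's inequality, all $3p+1$ variables have $\psi_2$ norm at most $C$.
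Bernstein's inequality and a union bound give failure probability at most $1/(2p)$.

(ii) Partition $[0,1]$ into $N=\lceil n/\log^2n\rceil$ intervals $B$ with
$\PP(z\in B)=1/N$. By Chernoff's bound, each contains at least $n/(2N)$ inputs,
except with probability $Ne^{-n/(8N)}\le1/n$. Then $\Delta\le2/(\ell_zN)\le r^2$, and
\[
\|f\|^2\le\frac1N\sum_B\sup_Bf^2
\le\frac2N\sum_B\Big(\inf_Bf^2+\TV_B(f)^2\Big)
\le4\|f\|_n^2+\frac2N\TV(f)^2 .
\]
This suffices, because $m^2\le n^{2/3}=o(N)$.

(iii) Now partition $[0,1]$ into $M=\lfloor\min\{p,1/R,1/\lambda_0\}\rfloor$
intervals $B$ of probability $1/M$, and note that $M\to\infty$. Fix $j$ and $B$. Put
$w=\widetilde x_j\ind\{z\in B\}$ and $t=M^{1/4}\lambda_0\le1$. Since $\E(w|z)=0$,
Taylor's formula and the Cauchy--Schwarz inequality give
\[
\E e^{\pm tw}\le1+t^2\,\E\big[\widetilde x_j^2e^{|\widetilde x_j|}\ind\{z\in B\}\big]
\le1+C_0t^2M^{-1/2}\le e^{C_0\lambda_0^2},
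\]
where $C_0$ depends only on $K_x$. Let $T_l$ be the partial sums of the sample
values $w_i$, taken in increasing order of $z_i$. Given $\bz$, they form a
martingale. Apply Doob's inequality to $e^{\pm tT_l}$ given $\bz$, and then average
over $\bz$. The last sum $T_n$ does not depend on the ordering, so it is a sum of
i.i.d.\ copies of $w$. Thus
\[
\PP\Big(\max_l|T_l|>u\Big)\le e^{-tu}\big(\E e^{tT_n}+\E e^{-tT_n}\big)
\le2p^{C_0}e^{-tu}.
\]
For $u=(C_0+5)nM^{-1/4}\lambda_0$, the right side is $2p^{-5}$. There are at most
$p^2$ pairs $(j,B)$, so $\max_l|T_l|\le u$ for all of them, except with probability
at most $1/(2p)$. Apply Lemma \ref{lem:parts} in each $B$ with $a=2u$ and $v_i=0$.
Since $\sum_B\inf_B|f|\le M\,\E|f(z)|\le\|f\|/R$, summing over $B$ gives
\[
|\ip{\tX_j}{f}|\le CM^{-1/4}\lambda_0\big(\|f\|/R+\TV(f)\big).\qedhere
\]
\end{proof}

For the last lemma, recall Taylor's formula. Every $g\in\cV(L)$ can be written as
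\begin{equation}\label{eq:taylor}
g(t)=P(t)+\frac1{k!}\int_{[0,1)}(t-u)^k\ind\{t>u\}\,d\nu(u),
\end{equation}
where $P$ has degree at most $k$ and $\nu=dg^{(k)}$ is a signed measure of total
variation at most $L$. The identity holds outside a Lebesgue null set. As $z$ has a
density, we may and do use versions of $g_0$ and, under Condition \ref{c5}, of the
$h_j$ for which it holds everywhere.

\begin{lemma}\label{lem:ff}
Suppose that Lemma \ref{lem:design}(ii) holds.
\begin{itemize}
\item[(i)] For every $g$ of the form \eqref{eq:taylor}, there is $\bar g\in\cH$ with
$J(\bar g)\le L$ and $\|g-\bar g\|_n\le2Lr^2$.
\item[(ii)] For every $g\in\cH$, the function $f=g-g_0$ and the number $V=1+J(g)$ satisfy
\[
\TV(f)\le C(\|f\|+V),\qquad \|f\|+\TV(f)/m\le C(\|f\|_n+rV).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Define $\bar g$ by replacing the integrand in \eqref{eq:taylor} with
\[
\begin{cases}
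(t-u)^k,& u<z_{(k+1)},\\
q_j(t),& z_{(j)}\le u<z_{(j+1)},\quad k+1\le j\le n-1,\\
0,& u\ge z_{(n)}.
\end{cases}
\]
Then $\bar g\in\cH$ and $J(\bar g)\le L$. At an input $t$, the integrand changes by
at most $k^2\Delta$. Indeed, in the first case it changes only if $t\le u$, which
forces $k\ge1$ and $u-t\le k\Delta$. In the second case the indicators agree, and
when they equal one, each of $k$ factors in $[0,1]$ moves by at most $k\Delta$. In
the third case nothing changes. Hence $\|g-\bar g\|_n\le Lk^2\Delta/k!\le2Lr^2$.

(ii) By \eqref{eq:basis} and \eqref{eq:taylor}, $f$ is a polynomial of degree at
most $k$ plus a signed mixture, of total absolute weight at most $CV$, of functions
\[
q(t)=\ind\{t>u\}\prod_{l=1}^k(t-u_l),\qquad u\in[0,1),\quad u-k\Delta\le u_l\le u.
\]
Each $q$ is nonnegative and nondecreasing. Take $d\in\{1,\lceil m\rceil\}$, so that
$\Delta\le r^2\le1/d$, and cover $[0,1]$ by $d$ intervals $B=[a,a+1/d]$. If the
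knot $u$ lies outside $[a,a+1/d)$, then $q$ is a polynomial on $B$. Otherwise its
supremum and its variation on $B$ are at most $((k+1)/d)^k$. Let $W_B$ be the
absolute weight of the knots in $[a,a+1/d)$. There is then a polynomial $P_B$ of
degree at most $k$ with
\[
\sup_B|f-P_B|+\TV_B(f-P_B)\le Cd^{-k}W_B.
\]
Equivalence of norms on these polynomials gives, after rescaling,
$\TV_B(P_B)\le Cd\int_B|P_B|$. Therefore $\TV_B(f)\le Cd\int_B|f|+Cd^{-k}W_B$. Sum
over $B$ and use $\int_0^1|f|\le\ell_z^{-1/2}\|f\|$ to obtain
\[
\TV(f)\le C\big(d\|f\|+d^{-k}V\big).
\]
The case $d=1$ is the first claim. The case $d=\lceil m\rceil$ gives
$\TV(f)/m\le C(\|f\|+rV)$. By Lemma \ref{lem:design}(ii), it follows that
$\|f\|\le2\|f\|_n+o(1)(\|f\|+rV)$. The last two inequalities give the second claim.
\end{proof}

\subsection{Completion of the proof}\label{sec:complete}

Work on the events of Lemmas \ref{lem:noise} and \ref{lem:design}, whose
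intersection has probability at least $1-p^{-1}-m^{-1}$. The rest is deterministic.
For any solution of \eqref{eq:est}, put $\bd=\hb-\bbeta^0$ and $f=\hg-g_0$, and let
$\be=\beps-\bX\bd-f$ be the residual vector. Define
\[
A=\|\tx'\bd\|,\qquad F=\|\bX\bd+f\|_n,\qquad V=1+J(\hg),\qquad D=A+\|f\|_n+R.
\]
We shall show that $D\lesssim R$. Condition \ref{c4} gives
\begin{equation}\label{eq:eig}
\|\bd\|_2^2\le A^2/\Lambda_{\min},\qquad
\|\bh(z)'\bd\|^2\le(\Lambda_{\max}/\Lambda_{\min})A^2.
\end{equation}
By Lemma \ref{lem:design}(i), $\|\beps\|_n\le C$, and $|\ip{\beps}{\bX_j}|$ and
$|\ip{\beps}{\tX_j}|$ are at most $C\lambda_0$. For the same reason, any empirical
inner product among $\bX\bd$, $\tX\bd$ and $\bH\bd$ is within
$C\lambda_0\|\bd\|_1^2$ of its population value. That value is zero for
$\ip{\tX\bd}{\bH\bd}$.

\medskip\noindent\emph{Step 1: the cone inequality.}
The first order condition for the convex problem \eqref{eq:est} states that, for
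all $\bbeta\in\RR^p$ and $g\in\cH$,
\begin{equation}\label{eq:opt}
\ip{\be}{\bX(\hb-\bbeta)+\hg-g}\ge
\lambda\big(\|\hb\|_1-\|\bbeta\|_1\big)+\gamma\big(J(\hg)-J(g)\big).
\end{equation}
Take first $(\bbeta^0,\hg)$ and then $(\hb,\bar g_0)$, with $\bar g_0$ from Lemma
\ref{lem:ff}(i). Since $\|\bd_S\|_1\le\sqrt s\|\bd\|_2$ and $\|\be\|_n\le C+F$, we get
\begin{align}
\ip{\be}{\bX\bd}&\ge\lambda\|\bd\|_1-2\lambda\|\bd_S\|_1
\ge\lambda\|\bd\|_1-C\lambda\sqrt s\,A,\label{eq:optb}\\
\ip{\be}{f}&\ge\gamma V-C\gamma-Cr^2(1+F).\nonumber
\end{align}
The left sides add up to $\ip{\beps}{\bX\bd+f}-F^2$. By Lemmas \ref{lem:noise} and
\ref{lem:ff}(ii),
\[
\ip{\beps}{\bX\bd+f}\le C\big(\lambda_0\|\bd\|_1+r\|f\|_n+r^2V\big).
\]
Consequently,
\[
F^2+\lambda\|\bd\|_1+\gamma V\le C\big(r^2F+\lambda_0\|\bd\|_1+r^2V\big)
+C\big(\lambda\sqrt s\,A+r\|f\|_n+\gamma\big).
\]
Choose $c_0\ge2C$ and use $Cr^2F\le(F^2+C^2r^4)/2$. The first group of terms can
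then be absorbed on the left, up to a multiple of $r^4\le R^2$. This leaves
\begin{equation}\label{eq:cone}
F^2+\lambda_0\|\bd\|_1+R^2V\lesssim\sqrt s\,\lambda_0A+R\|f\|_n+R^2\le RD.
\end{equation}

\medskip\noindent\emph{Step 2: separating the two components.}
By \eqref{eq:cone}, $\|\bd\|_1\lesssim RD/\lambda_0$ and $V\lesssim D/R$. Lemma
\ref{lem:ff}(ii) then gives $\|f\|\lesssim D$ and $\TV(f)\lesssim D/R$. By Lemma
\ref{lem:design}(iii),
\begin{equation}\label{eq:cross}
\max_j|\ip{\tX_j}{f}|=o(\lambda_0D/R).
\end{equation}
Hence $\ip{\tX\bd}{f}=o(D^2)$. Also
$\lambda_0\|\bd\|_1^2\lesssim(R^2/\lambda_0)D^2=o(D^2)$, by \eqref{eq:scale}.
Expanding $\bX\bd+f=\tX\bd+(\bH\bd+f)$ and using \eqref{eq:eig}, we find
\[
F^2=A^2+\|\bH\bd+f\|_n^2+o(D^2),\qquad \|\bH\bd\|_n^2\le CA^2+o(D^2).
\]
Since $\|f\|_n\le\|\bH\bd+f\|_n+\|\bH\bd\|_n$, these relations and \eqref{eq:cone} imply
\[
D^2\lesssim F^2+R^2+o(D^2)\lesssim RD+o(D^2).
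\]
Thus $D\lesssim R$. As $\|f\|_n\le D$ and $\|f\|\lesssim D$, Theorem \ref{thm:g}
follows. \qed

\section{Proof of Theorem \ref{thm:beta}}\label{app:beta}

\subsection{Roadmap of the proof}

We keep the event and the notation of Section \ref{sec:complete}. Condition
\ref{c5} makes the residual almost orthogonal to the columns of $\bH$. Inequality
\eqref{eq:optb} then becomes the usual LASSO inequality for the design $\tX$.

\subsection{Completion of the proof}

Since $D\lesssim R$, relations \eqref{eq:scale}, \eqref{eq:cone} and
\eqref{eq:cross} give
\[
\|\be\|_n\lesssim1,\qquad \|\bd\|_1=o(1),\qquad \max_j|\ip{\tX_j}{f}|=o(\lambda_0).
\]
Let $\bar h_j$ be the approximation to $h_j$ from Lemma \ref{lem:ff}(i). Taking
$(\hb,\hg\pm\bar h_j)$ in \eqref{eq:opt} gives $|\ip{\be}{\bar h_j}|\le\gamma L_h$, so
\[
\max_j|\ip{\be}{\bH_j}|\le L_h\big(\gamma+2r^2\|\be\|_n\big)\lesssim R^2=o(\lambda_0).
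\]
Together with Lemma \ref{lem:design}(i), these bounds show that
\begin{align*}
\ip{\be}{\bX\bd}
&=\ip{\be}{\bH\bd}+\ip{\beps-f}{\tX\bd}-\ip{\bH\bd}{\tX\bd}-\|\tX\bd\|_n^2\\
&\le\big(C+o(1)\big)\lambda_0\|\bd\|_1-A^2.
\end{align*}
Choose $c_0>2C$ and compare with \eqref{eq:optb}. We obtain
\[
A^2+\frac\lambda2\|\bd\|_1\le C\lambda\sqrt s\,A,
\]
and hence $A^2\lesssim s\lambda_0^2$ and $\|\bd\|_1\lesssim s\lambda_0$. By
\eqref{eq:eig}, both $\|\bd\|_2^2$ and $\|\bx'\bd\|^2=A^2+\|\bh(z)'\bd\|^2$ are at
most $CA^2\lesssim s\lambda_0^2$. Finally, as $s\lambda_0\to0$,
\[
\|\bX\bd\|_n^2\le\|\bx'\bd\|^2+C\lambda_0\|\bd\|_1^2\lesssim s\lambda_0^2 .
\]
This proves Theorem \ref{thm:beta}. \qed

\subsection{The case of an empty support}\label{sec:zero}

When $s=0$, Condition \ref{c6} puts no upper limit on $p$. The proofs above cover
$\lambda_0\le n^{-1/6}$, so suppose that $\lambda_0>n^{-1/6}$. Then $R=r$ and
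$R(1+\lambda_0)=o(\lambda_0)$. Lemmas \ref{lem:noise}, \ref{lem:design}(ii) and
\ref{lem:ff} do not involve $p$ and remain valid. By Bernstein's inequality, except
with probability $p^{-1}+2e^{-n}$,
\[
\|\beps\|_n\le C,\qquad \max_j\|\bX_j\|_n\le C(1+\lambda_0),\qquad
\max_j|\ip{\beps}{\bX_j}|\le C\lambda_0 .
\]
(For $\lambda_0>1$, the third bound follows from the first two.) The total failure
probability is still at most $p^{-1}+m^{-1}$. Step 1 applies unchanged and gives
\[
F^2+\lambda_0\|\bd\|_1+R^2V\lesssim R\|f\|_n+R^2\le RF+o(\lambda_0)\|\bd\|_1+R^2 .
\]
Thus $F\lesssim R$ and $V\lesssim1$. It follows that
$\max_j|\ip{\be}{\bX_j}|\le(C+o(1))\lambda_0<\lambda$ for $c_0>C$, and
\eqref{eq:optb} forces $\bd=\mathbf 0$. Hence $\|f\|_n=F\lesssim R$, and
$\|f\|\lesssim R$ by Lemma \ref{lem:ff}(ii). Both theorems therefore hold in this
case too.

\section{Reference materials for proofs}\label{app:ref}

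\begin{theorem}[Sub-Gaussian variables and Bernstein's inequality]
There is an absolute constant $c$ such that the following holds. Let $(u_i,w_i)$,
$1\le i\le n$, be independent copies of a pair $(u,w)$ whose coordinates have
$\psi_2$ norm at most $K$. If $\E u=0$, then $\E e^{tu}\le e^{cK^2t^2}$ for all
$t\in\RR$. Whatever the means, for all $t>0$,
\[
\PP\bigg(\Big|\frac1n\sum_{i=1}^nu_iw_i-\E uw\Big|
>cK^2\Big(\sqrt{\frac tn}+\frac tn\Big)\bigg)\le2e^{-t}.
\]
\end{theorem}

See Proposition 2.5.2, Lemma 2.7.7 and Theorem 2.8.1 of \citet{vershynin}.

\begin{theorem}[Chernoff's bound]
A binomial variable $W$ with mean $\mu$ satisfies $\PP(W\le\mu/2)\le e^{-\mu/8}$.
\end{theorem}

See Theorem 4.5 of \citet{mitzenmacher}.

\begin{theorem}[Maximal inequalities of Doob and Ville]
Let $W_0,\dots,W_n$ be nonnegative and let $a>0$. Then $\PP(\max_lW_l\ge a)$ is at
most $\E W_n/a$ if $(W_l)$ is a submartingale, and at most $\E W_0/a$ if it is a
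supermartingale.
\end{theorem}

See Chapter 4 of \citet{durrett}.

\end{document}
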